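# A short proof of minimaxity for a Binomial proportion constrained to lie near 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be Binomial$(n,p)$ with $p\in[a,1-a]$ and $0<a<1/2$. Marchand, Perron and Gueye proved that, under two shape conditions and a moment bound, the squared error risk of a symmetric estimator is nondecreasing in $|p-1/2|$. They deduced that the Bayes estimator $\delta_{BU}$ for the uniform prior on $\{a,1-a\}$ is minimax for short intervals, for instance when $1-2a\le 1/\sqrt{2n}$. We give a short proof that uses only the effect of changing one Bernoulli trial, and that removes their restriction on the range of $p$. Their conditions for information-normalized loss follow from the same inequality. Their theorem for general weights is false as stated, and we prove it with one inequality in the hypothesis reversed. A separate argument shows that the squared error risk of $\delta_{BU}$ is convex in $(p-1/2)^2$, which confirms their conjecture on the exact cutoff for minimaxity.

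*AMS subject classifications.* 62C20, 62F10, 62F15, 62F30

*Key words and phrases:* Minimax estimation, restricted parameter space, binomial distribution, two-point prior, monotone risk

## 1. Introduction

When a parameter is confined to a short interval, a least favourable prior is often carried by the two end points. Casella and Strawderman (1981) established this for a normal mean, and DasGupta (1985) did so for more general families. The question is then how short the interval must be.

We study this question for a Binomial proportion $p\in[a,1-a]$. Early solutions are due to Moors (1985) and Berry (1989), and numerical ones to Marchand and MacGibbon (2000). The closest work is that of Marchand, Perron and Gueye, hereafter MPG. Their main result, Theorem 1, gives conditions under which a symmetric estimator has risk nondecreasing in $|p-1/2|$. Their sufficient conditions for the minimaxity of the boundary uniform Bayes estimator $\delta_{BU}$ under squared error loss are corollaries of it. Their proof, the only one we know of, uses the explicit law of $|X-n/2|$, its monotone likelihood ratio and score function, six auxiliary identities, and the signs of three covariances.

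None of these is needed. The derivative of a Binomial expectation is the average slope obtained by changing one trial. Under the hypotheses of MPG, this shows that the mean of the estimator grows at most half as fast as the parameter, and monotonicity of the risk follows at once. The argument also removes their restriction $|2p-1|\le 1/\sqrt n$.

We borrow the parametrization from Perron (2003) and MPG. The derivative formula is the classical one for Bernstein polynomials (Lorentz, 1953), also known as the Margulis–Russo formula. In related work, Sheen and Mei (2020) give an elementary treatment of the different problem in which $n=1$ and $p$ has only an upper bound.

Section 2 contains the notation and two lemmas, and Section 3.1 proves the main theorem. Section 3.2 treats weighted losses and corrects Theorem 2 of MPG. Section 3.3, on which nothing else depends, proves their conjecture.

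## 2. Definitions and Preliminaries

Let $\epsilon_1,\dots,\epsilon_n$ be independent signs with $P(\epsilon_i=1)=p$, and let $X$ count the positive ones. Put
$$T=\sum_{i=1}^n\epsilon_i=2X-n,\qquad Z=\frac{T}{\sqrt n},\qquad R=|Z|,\qquad \theta=\sqrt n\,(2p-1).$$
The constraint on $p$ reads $|\theta|\le m$, where $m=\sqrt n(1-2a)\in(0,\sqrt n)$. Let $\mathcal R_n$ be the set of values of $R$. A symmetric estimator has the form
$$\delta_g=\frac12\Big(1+\frac{d(Z)}{\sqrt n}\Big),\qquad d(z)=m\,\mathrm{sgn}(z)\,g(|z|).$$
The value $g(0)$ does not affect $\delta_g$, and we take it to be $0$. The squared error risk of $\delta_g$ is $Q(\theta)/4n$, where
$$Q(\theta)=E_\theta[(d(Z)-\theta)^2]=m^2E_\theta[g^2(R)]-2\theta\, b(\theta)+\theta^2,\qquad b(\theta)=E_\theta[d(Z)].\tag{1}$$
By symmetry, $Q$ is even and $b(0)=0$. Under a loss $L_w=w(\theta^2)(\delta-p)^2$ with $w>0$, the risk is $w(\theta^2)Q(\theta)/4n$.

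**Definition 1.** *Let $h(r)=g(r)/r$ for $r>0$, and let $h(0)=h(2/\sqrt n)$ if $0\in\mathcal R_n$. We call $g$ regular if, on $\mathcal R_n$, $g$ is nonnegative and nondecreasing and $h$ is nonincreasing.*

These are the shape conditions of MPG. To describe $\delta_{BU}$, write $\mu=m/\sqrt n=\tanh\eta$. The likelihood ratio of $\theta=m$ to $\theta=-m$ is $e^{2\eta T}$, so the posterior mean of $\theta$ under the uniform prior on $\{-m,m\}$ is $m\tanh(\eta T)$. Hence $\delta_{BU}=\delta_\rho$ with
$$\rho(r)=\tanh(\eta\sqrt n\,r).$$
Since $\tanh$ is increasing and concave on $[0,\infty)$ and vanishes at $0$, the function $\rho$ is regular. Its associated function $h_{BU}$ has maximum
$$h_{BU}(1/\sqrt n)=m\quad(n\text{ odd}),\qquad h_{BU}(2/\sqrt n)=\frac{m}{1+m^2/n}\quad(n\text{ even}).\tag{2}$$

The weight $w(\theta^2)$ is constant on $\{-m,m\}$, so $\delta_{BU}$ is Bayes under every $L_w$. The maximum risk of any estimator is at least the Bayes risk. Therefore *$\delta_{BU}$ is minimax whenever its risk on $[-m,m]$ is largest at $\pm m$.*

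Finally, let $W=\epsilon_1+\dots+\epsilon_{n-1}$ and $Z_\pm=(W\pm1)/\sqrt n$. These are the two values that $Z$ can take once the first $n-1$ trials are known.

**Lemma 1.** *For any function $\phi$,*
$$\frac{d}{d\theta}E_\theta[\phi(Z)]=E_\theta\Big[\frac{\phi(Z_+)-\phi(Z_-)}{Z_+-Z_-}\Big].$$

**Proof.** Give each trial its own success probability $p_i$. The expectation is affine in $p_n$, with slope $E[\phi(Z_+)-\phi(Z_-)]$. When all $p_i$ equal $p$, the $n$ partial derivatives coincide. Apply the chain rule, noting that $n\,dp/d\theta=\sqrt n/2=1/(Z_+-Z_-)$. $\square$

**Lemma 2.** *If $u$ is nondecreasing on $\mathcal R_n$, then $E_\theta[u(R)]$ is nondecreasing in $\theta\in[0,\sqrt n)$.*

**Proof.** The difference $u(|Z_+|)-u(|Z_-|)$ is an odd function of $W$, and it is nonnegative for $W>0$. For $k>0$ and $p\ge1/2$,
$$P(W=k)=\Big(\frac p{1-p}\Big)^kP(W=-k)\ge P(W=-k).$$
So the difference has nonnegative mean, and Lemma 1 applies. $\square$

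## 3. Minimaxity Results

### 3.1. *Squared error loss*

The second assertion below is Theorem 1 of MPG, who obtain it for $\theta\in[0,m\wedge1]$.

**Theorem 1.** *Let $g$ be regular and put $\beta=mE_0[h(R)]$. Then*
$$Q'(\theta)\ge2(1-2\beta)\,\theta\qquad\text{for }0\le\theta<\sqrt n.\tag{3}$$
*In particular, if $E_0[h(R)]\le1/(2m)$, the squared error risk of $\delta_g$ is nondecreasing in $|\theta|\in[0,\sqrt n)$.*

**Proof.** One of $Z_+,Z_-$ equals $Z$; call the other $Z'$. Since $d(z)=mz\,h(|z|)$,
$$\frac{d(Z')-d(Z)}{Z'-Z}=m\,h(R)+mZ'\,\frac{h(|Z'|)-h(|Z|)}{Z'-Z}\le m\,h(R).$$
Indeed, if $W=0$, then $Z'=-Z$ and the last term vanishes. Otherwise $Z$ and $Z'$ are both nonnegative or both nonpositive, and the last term is $m|Z'|$ times a difference quotient of the nonincreasing function $h$.

Lemma 1, followed by Lemma 2 with $u=-h$, now gives
$$b'(\theta)\le mE_\theta[h(R)]\le\beta,\qquad\text{and hence}\qquad b(\theta)\le\beta\theta.$$
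The first term of (1) is nondecreasing by Lemma 2. Thus
$$Q'(\theta)\ge2\theta-2b(\theta)-2\theta\, b'(\theta)\ge2(1-2\beta)\theta.\qquad\square$$

The moment condition holds whenever $\max h\le1/(2m)$, which is Corollary 1 of MPG. The next result contains their Corollary 2, without its assumption $m\le1$.

**Corollary 1.** *Under squared error loss, and under any $L_w$ with $w$ positive and nondecreasing, $\delta_{BU}$ is minimax in each of the following cases:*

*(a) $E_0[h_{BU}(R)]\le1/(2m)$;*

*(b) $m\le1/\sqrt2$, that is, $1-2a\le1/\sqrt{2n}$;*

*(c) $n$ is even and $m\le1/\sqrt{2-1/n}$.*

**Proof.** By (2), each of (b) and (c) implies (a). Under (a), Theorem 1 shows that $Q(\theta)$, and hence $w(\theta^2)Q(\theta)$, is nondecreasing on $[0,m]$. $\square$

### 3.2. *Information-normalized and other weighted losses*

Let $w_c(s)=(c-s)^{-1}$, where $c>m^2$. Since $n-\theta^2=4np(1-p)$, the choice $c=n$ gives information-normalized loss. For these weights the moment condition can be relaxed.

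**Theorem 2.** *Let $g$ be regular, let $c>m^2$, and suppose that*
$$E_0[1-2mh(R)+m^2g^2(R)/c]\ge0.\tag{4}$$
*If $w>0$ and $(c-s)w(s)$ is nondecreasing on $[0,m^2]$, as it is for $w=w_c$, then the risk of $\delta_g$ under $L_w$ is nondecreasing in $|\theta|\in[0,m]$.*

**Proof.** Condition (4) says that $1-2\beta+Q(0)/c\ge0$. By (3), the function $F(\theta)=Q(\theta)-Q(0)(1-\theta^2/c)$ is then nondecreasing on $[0,m]$, with $F(0)=0$. Therefore
$$\frac{Q(\theta)}{c-\theta^2}=\frac{Q(0)}c+\frac{F(\theta)}{c-\theta^2}$$
is nonnegative and nondecreasing. Multiply by $(c-\theta^2)w(\theta^2)$. $\square$

**Remark 1.** For differentiable $w$, our hypothesis is $w(s)\le(c-s)w'(s)$. Theorem 2 of MPG assumes instead that $w$ is nondecreasing and $w(s)\ge(c-s)w'(s)$, and in that form it is false. Take $n=1$, $m^2=3/4$, $c=1$, $w\equiv1$ and $g=\rho$. The left side of (4) is $1/16$, but $Q(\theta)=9/16-\theta^2/2$ is decreasing.

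Their proof multiplies the inequality for $w$ by $1-2\beta$, which may be negative. That step is valid if $1-2\beta\ge0$, or if $w$ is a multiple of $w_c$. Theorem 1 covers the first case and Theorem 2 covers the second. In particular, their Corollary 3 is unaffected, and we recover it next without the assumption $m\le1$.

**Corollary 2.** *Fix $c>0$. For $0<m<\sqrt{c\wedge n}$, let $\Phi(m)$ be the left side of (4) with $g=\rho$. Then $\Phi$ is strictly decreasing, and $\delta_{BU}$ is minimax under $L_{w_c}$ whenever $\Phi(m)\ge0$. If $\Phi$ has a zero $m_0(c,n)$, this condition reads $m\le m_0(c,n)$.*

**Proof.** Minimaxity follows from Theorem 2. For the monotonicity of $\Phi$ we adapt the argument of MPG. With $k=mh_{BU}$, we have $\Phi=E_0[1-2k(R)+R^2k^2(R)/c]$, and $k\le m^2<c$ by (2). For $r>0$,
$$\dot k(r):=\frac{\partial k(r)}{\partial m}=h_{BU}(r)+m\sqrt n\,\frac{d\eta}{dm}\,(1-\rho^2(r)),$$
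while $\dot k(0)=\dot k(2/\sqrt n)$ for even $n$. So $\dot k$ is positive and nonincreasing. Since $E_0[R^2]=1$,
$$\Phi'(m)=2E_0[\dot k(R)(R^2k(R)/c-1)]<2\,\mathrm{Cov}_0[\dot k(R),R^2]\le0.$$
The last step is Chebyshev's inequality: a nonincreasing and a nondecreasing function of the same variable have nonpositive covariance. $\square$

### 3.3. *The exact cutoff*

MPG conjecture that $\delta_{BU}$ is minimax under squared error loss exactly when its risk at $0$ does not exceed its risk at $m$. The normal counterpart is due to Casella and Strawderman (1981). We need one more lemma. In the normal model its role is played by the familiar identity that expresses $E_\theta[ZH(Z^2)]/\theta$ as a noncentral chi-square expectation. Throughout this subsection, $t=\theta/\sqrt n=E_\theta[\epsilon_n]$.

**Lemma 3.** *If $H$ is nonincreasing on the positive values of $|T|$, then $E_\theta[T\,H(|T|)]/t$ is nonincreasing in $t\in(0,1)$. The integrand is taken to be $0$ at $T=0$.*

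**Proof.** Write $t=\tanh\xi$, so that $P_\theta(T=k)\propto e^{\xi k}P_0(T=k)$. Since $nt=E_\theta[T]$, pairing $k$ with $-k$ gives
$$\frac{E_\theta[T\,H(|T|)]}{nt}=\sum_{k>0}H(k)\,\pi_\xi(k),$$
where $\pi_\xi$ is the probability distribution on $k>0$ proportional to $k\,P_0(T=k)\sinh(\xi k)$. The derivative of this sum in $\xi$ is the covariance of $H(k)$ and $k\coth(\xi k)$ under $\pi_\xi$. It is nonpositive because $x\coth x$ increases on $(0,\infty)$. $\square$

**Theorem 3.** *For every $n\ge1$ and $0<m<\sqrt n$, the squared error risk of $\delta_{BU}$ is a convex function of $\theta^2\in[0,n)$.*

**Proof.** Put $y=\tanh(\eta T)$ and $q(t)=Q(\theta)/n=E_\theta[(\mu y-t)^2]$. We must show that $q'(t)/(2t)$ is nondecreasing on $(0,1)$. Let $D$ and $M$ be the half-difference and half-sum of $\tanh(\eta(W+1))$ and $\tanh(\eta(W-1))$. Write $e=\epsilon_n$, which has mean $t$ and is independent of $W$. By Lemma 1,
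$$\tfrac12q'(t)=t-\mu E_\theta[y]-n\mu E_\theta[D(t-\mu M)]=t-\mu E_\theta[\,y+nD(e-\mu M)\,].\tag{5}$$

Let $\nu=\tanh2\eta\in(\mu,1)$ and $V=(1-y^2)/(1-\nu^2y^2)$. The two numbers $W\pm1$ are $T$ and $T-2e$, and $\tanh(\eta(T-2e))=(y-e\nu)/(1-e\nu y)$. Hence
$$D=\tfrac\nu2V(1+e\nu y),\qquad M=y-eD.$$
Expanding with $e^2=1$ gives $D(e-\mu M)=\frac\nu2(yA+eB)$, where
$$A=(\nu-\mu)V+\mu\nu^2V^2,\qquad B=V(1-\mu\nu y^2)+\tfrac12\mu\nu V^2(1+\nu^2y^2).$$
Both $A$ and $B$ are functions of $|T|$, and $E_\theta[e\mid T]=T/n$. So (5) becomes
$$\frac{q'(t)}{2t}=1-\mu\,\frac{E_\theta[T\,H(|T|)]}{t},\qquad H=\frac yT\Big(1+\frac{n\nu}2A\Big)+\frac\nu2B.$$

As $|T|$ grows, $y^2$ increases, while $y/T>0$ and $V\in(0,1]$ decrease. Thus $A$ is positive and decreases. Viewed as a polynomial in the two variables $V$ and $y^2$, $B$ increases in $V$, and its partial derivative in $y^2$ is $-\mu\nu V(1-\nu^2V/2)<0$. So $B$ decreases too. Hence $H$ is nonincreasing, and Lemma 3 completes the proof. $\square$

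**Corollary 3.** *Let $m^2<c\le\infty$ and $w(s)=(1-s/c)^{-1}$. Then $\delta_{BU}$ is minimax under $L_w$ if and only if*
$$(1-m^2/c)\,E_0[\rho^2(R)]+E_m[\rho^2(R)]\le1.\tag{6}$$
*For squared error loss ($c=\infty$), this is equivalent to $m\le m_1(n)$, where $m_1(n)$ is the unique value in $(0,\sqrt n)$ giving equality in (6).*

**Proof.** We have $Q(0)=m^2E_0[\rho^2(R)]$. Also $Q(m)=m^2E_m[1-\rho^2(R)]$, because $Q(m)$ is the Bayes risk for estimating $\theta$, which is the mean posterior variance. Hence (6) says that $Q(0)\le K$, where $K=Q(m)/(1-m^2/c)$.

Suppose that (6) holds. The function $Q(\theta)-K(1-\theta^2/c)$ is convex in $\theta^2$ and nonpositive at $\theta=0$ and $\theta=m$, so it is nonpositive in between. The weighted risk is therefore largest at $\pm m$, and $\delta_{BU}$ is minimax.

Suppose that (6) fails, and replace $d$ by $(1-\alpha)d$ with $0<\alpha<1$. By convexity of the loss, this replaces $Q(\theta)$ by at most $(1-\alpha)Q(\theta)+\alpha\theta^2$, a convex function of $\theta^2$. For small $\alpha$, this bound is strictly below $Q(0)(1-\theta^2/c)$ at $\theta=0$ and $\theta=m$, and hence on all of $[-m,m]$. The new estimator thus has maximum weighted risk below $Q(0)/4n$, which is the risk of $\delta_{BU}$ at $0$. So $\delta_{BU}$ is not minimax.

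Finally, let $c=\infty$. The left side of (6) is continuous in $m$. It is strictly increasing, by Lemma 2 and because $\rho(r)$ increases with $m$ for $r>0$. It tends to $0$ as $m\to0$, and to $P_0(R>0)+1>1$ as $m\to\sqrt n$. $\square$

## References

Berry, C. (1989). Bayes minimax estimation of a Bernoulli $p$ in a restricted parameter space. *Communications in Statistics: Theory and Methods*, **18**, 4607–4616.

Casella, G. and Strawderman, W. E. (1981). Estimating a bounded normal mean. *Annals of Statistics*, **9**, 870–878.

DasGupta, A. (1985). Bayes minimax estimation in multiparameter families when the parameter space is restricted to a bounded convex set. *Sankhyā Ser. A*, **47**, 326–332.

Lorentz, G. G. (1953). *Bernstein Polynomials*. University of Toronto Press.

Marchand, É. and MacGibbon, B. (2000). Minimax estimation of a constrained binomial proportion. *Statistics & Decisions*, **18**, 129–167.

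Marchand, É., Perron, F. and Gueye, R. Minimax estimation of a Binomial proportion $p$ when $|p-1/2|$ is bounded. Manuscript. (Statement numbers and Remark 1 refer to this version.)

Moors, J. J. A. (1985). *Estimation in truncated parameter spaces*. Ph.D. thesis, Tilburg University.

Perron, F. (2003). Improving on the MLE of $p$ for a binomial$(n,p)$ when $p$ is around $1/2$. *IMS Lecture Notes–Monograph Series*, **42**, 45–61.

Sheen, H. and Mei, Y. (2020). An elementary approach for minimax estimation of Bernoulli proportion in the restricted parameter space. arXiv:2009.11413.
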